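# Optimal Auctions with Non-Convex Allocation Restrictions: The Exact Dual Value and the Size of the Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kash and Frongillo state a strong duality theorem for selling to one buyer when allocations are restricted to a compact set. We show that it can fail when the set is not convex, already for deterministic mechanisms with three additive items and a smooth prior. We replace it with an identity that holds for every compact allocation set and contains their theorem for convex sets. For downward-closed deterministic restrictions and a sufficiently large box of types, we construct an optimal dual solution and determine exactly which restrictions give strong duality for all signed objective measures. When the buyer may receive one item from each of $r$ categories, the dual in such a box is at most $\sqrt r$ times the optimal revenue. If categories may be large, this bound is asymptotically sharp even for smooth priors.

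## 1 Introduction

With one item and one buyer, a posted price maximizes revenue [Myerson 1981]. With several items, lotteries can earn more than any deterministic menu [Manelli and Vincent 2007; Hart and Nisan 2019], and optimality is usually proved by exhibiting a dual solution. Daskalakis et al. [2017] showed that, for sufficiently regular priors, such a certificate always exists in the form of a matching between types. Their theorem has been reproved by linear programming [Kleiner and Manelli 2019] and extended to unbounded types [Backhoff-Veraguas and Pammer 2022]. Versions using flows cover several bidders [Kolesnikov et al. 2022] and arbitrary priors on a box [Zhong 2026].

All of these results concern convex allocation sets. To our knowledge, the only strong duality statement of this kind for non-convex sets is the main theorem of Kash and Frongillo [2016]. It asserts that for $X=[0,M]^n$, a compact allocation set $S$, and a signed measure $\mu$ with $\mu(X)=0$, the values

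$$
P_S=\sup_{u\in U(X,S)}\int u\,d\mu
\qquad\text{and}\qquad
D_S=\inf_{\gamma\ge0,\ \gamma_1-\gamma_2\succeq_{X,S}\mu}\int \ell_S\,d\gamma
$$

are equal and the infimum is attained. Here $U(X,S)$ is the set of buyer utility functions of mechanisms with allocations in $S$, the order $\succeq_{X,S}$ is the one they induce, and $\ell_S(x,y)=\max_{s\in S}s\cdot(x-y)$.

In this generality the statement is false. Take $X=[0,1]^2$, $S=\{(0,0),(1,0),(0,1),(\varepsilon,\varepsilon)\}$ with $\varepsilon>0$ small, and

$$\int u\,d\mu=u(1,1)-u(1,0)-u(0,1)+u(0,0).$$

If $s$ is the allocation at $(1,1)$, then $u(1,1)-u(1,0)\le s_2$ and $u(0,0)\le u(0,1)$. By symmetry $\int u\,d\mu\le\min(s_1,s_2)$, so $P_S\le\varepsilon$. Now $w=\frac12(x_1+x_2-1)_+$ is a positive multiple of a member of $U(X,S)$, and its gradients lie in $\operatorname{conv}S$. Every feasible $\gamma$ therefore satisfies

$$\int\ell_S\,d\gamma\ \ge\ \int (w(x)-w(y))\,d\gamma\ \ge\ \int w\,d\mu=\tfrac12 .$$

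The error is in the last of the three lemmas used in their proof. It rewrites $\max_x\{\phi(x)-\max_s s\cdot(x-y)\}$ as a joint maximum over $x$ and $s$, although the optimization over $s$ has become a minimum. Their weak duality lemma, which is what certifies their worked examples, is unaffected.

### 1.1 General Duality

We first determine what the dual computes.

- For every compact $S$, the dual value is the value of the best *packing*: a nonnegative combination of mechanisms whose combined allocation stays in $\operatorname{conv}S$ (Theorem 1). Strong duality holds, with attainment, when $S$ is convex or its affine hull misses the origin.
- For downward-closed $S\subseteq\{0,1\}^n$ and large $M$, the dual is a finite linear program in the optimal values of the subsets of $S$. It has an optimal matching with at most one atom per facet of $\operatorname{conv}S$ (Theorem 5).

### 1.2 Certifying Deterministic Mechanisms

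We then compare the two values for downward-closed $S$. Enlarging the box can only lower $D_S$. Our upper bounds assume that it is large, and our lower bounds hold in every box containing the support of $\mu$.

- Strong duality holds for all signed $\mu$ exactly when the feasible pairs of items form a complete bipartite graph, apart from isolated items (Theorem 6). For $S=\{0,1\}^n$ this means $n\le2$.
- For $S=\{0,1\}^n$, the worst ratio $D_S/P_S$ over signed $\mu$ equals the integrality gap of set packing on $n$ elements, which is $(1-o(1))\sqrt n$. Over all downward-closed $S$ it is $\Theta(n)$ (Theorem 7).
- Gaps also arise from smooth priors. With $r$ categories of unrestricted size the worst ratio is $(1-o(1))\sqrt r$, and for $S=\{0,1\}^n$ it grows polynomially in $n$ (Theorem 7).

## 2 Preliminaries

Types lie in $X=[0,M]^n$, and type $x$ has value $s\cdot x$ for allocation $s$. Allocation sets are nonempty and compact. We write $h_T(\theta)=\max_{s\in T}s\cdot\theta$, so that $\ell_S(x,y)=h_S(x-y)$. Bundles are identified with their indicator vectors.

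A *set system* is a downward-closed $S\subseteq\{0,1\}^n$ containing every unit vector $e_i$. In a *category system* the items are partitioned into $r$ categories, and a bundle is feasible if it has at most one item from each. Thus $\{0,1\}^n$ is a category system with $r=n$.

### 2.1 Convex Representation

The set $U(X,T)$ consists of the finite functions $u(x)=\sup_{s\in T}(s\cdot x+c_s)$ on $X$, which we call mechanisms. Since $X$ is bounded, allowing $c_s=-\infty$ changes nothing. Since $T$ is compact, these are exactly the functions with a subgradient in $T$ at every point of $X$. They satisfy $u(x)-u(y)\le\ell_T(x,y)$. By Arzelà–Ascoli, and by taking limits of subgradients, those with $u(0)=0$ form a compact set in the uniform norm.

### 2.2 Objective Function

An objective is a signed Radon measure $\mu$ on $X$ with $\mu(X)=0$. Let $P_T=\sup_{u\in U(X,T)}\int u\,d\mu$. This value does not change when the box is enlarged.

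A *smooth prior* is a $C^\infty$ density $f$ with compact support in the open positive orthant. Its transformed measure [Daskalakis et al. 2017] is $\mu_f=\delta_0-(x\cdot\nabla f+(n+1)f)\,dx$. Integration by parts gives

$$\int u\,d\mu_f=\int\big(x\cdot\nabla u-(u-u(0))\big)f\,dx .$$

For $0\in T\subseteq\{0,1\}^n$, let $\mathrm{Rev}_T$ be the optimal revenue from a menu of bundles in $T$. Prices are nonnegative, the empty bundle is free, and ties favor the seller. The utility functions of these menus are exactly the functions $u-u(0)$ with $u\in U(X,T)$. Hence $P_T=\mathrm{Rev}_T(f)$ when $\mu=\mu_f$.

### 2.3 Stochastic Orders and Packings

We write $\nu\succeq_{X,S}\mu$ if $\int u\,d\nu\ge\int u\,d\mu$ for all $u\in U(X,S)$. A *matching* is a finite positive Radon measure $\gamma$ on $X\times X$, with marginals $\gamma_1,\gamma_2$. It is *feasible* for $\mu$ if $\gamma_1-\gamma_2\succeq_{X,S}\mu$, and its *cost* is $\int\ell_S\,d\gamma$.

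Let $K$ be the cone of finite sums $\sum_i\lambda_iu_i$ with $\lambda_i\ge0$ and $u_i\in U(X,S)$. Let $\mathcal L$ be the set of functions satisfying $w(x)-w(y)\le\ell_S(x,y)$ for all $x,y\in X$. A *packing* is a member of $K\cap\mathcal L$. Its weights may sum to more than one, so it need not be a lottery over mechanisms.

## 3 General Duality

The following theorem gives the dual value for every allocation set.

**Theorem 1.** *Let $S$ be compact, $X=[0,M]^n$, and $\mu(X)=0$. Then*

$$D_S=\sup_{w\in K\cap\mathcal L}\int w\,d\mu .$$

*If $S$ is convex or $0\notin\operatorname{aff}S$, then $D_S=P_S$ and the infimum defining $D_S$ is attained.*

The proof has three lemmas. The first observes that the weak duality argument of Kash and Frongillo applies to packings.

**Lemma 2.** *Every packing $w$ has $\int w\,d\mu\le D_S$. In particular, if $T_i\subseteq S$ and $\lambda_i\ge0$ satisfy $\sum_i\lambda_iT_i\subseteq\operatorname{conv}S$, then*

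$$D_S\ge\sum_i\lambda_iP_{T_i}.\tag{1}$$

*Proof.* For feasible $\gamma$,

$$\int w\,d\mu\le\int(w(x)-w(y))\,d\gamma\le\int\ell_S\,d\gamma,$$

first because $w\in K$ and then because $w\in\mathcal L$. For (1), let $u_i\in U(X,T_i)$. Then $\sum_i\lambda_iu_i$ has a subgradient in $\operatorname{conv}S$ at every point, so it is a packing. ∎

The second lemma is a separation argument. Closures are taken in the uniform norm.

**Lemma 3.** *Some $u\in\operatorname{cl}(K)\cap\mathcal L$ has $\int u\,d\mu=D_S$.*

*Proof.* Let $D(\nu)$ be the dual value for an objective $\nu$. It is finite, since any coupling of $\nu_+$ and $\nu_-$ is feasible and Lemma 2 gives a lower bound. It is sublinear, since feasible matchings can be added and scaled. By Hahn–Banach there is a linear functional $\Lambda\le D$ on the measures of mass zero with $\Lambda(\mu)=D(\mu)$.

Put $u(x)=\Lambda(\delta_x-\delta_0)$. Then $u(x)-u(y)\le D(\delta_x-\delta_y)\le\ell_S(x,y)$, so $u\in\mathcal L$ and $u$ is Lipschitz. By linearity, $\Lambda(\nu)=\int u\,d\nu$ for finitely supported $\nu$.

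For general $\nu$, let $\nu^h$ be its image under rounding to a finite $h$-net. Matching points with their roundings shows that $D(\pm(\nu-\nu^h))\le h\,|\nu|(X)\max_{s\in S}|s|$. Letting $h\to0$ gives $\Lambda(\nu)=\int u\,d\nu$.

Suppose $u\notin\operatorname{cl}(K)$. Then some Radon measure $\nu$ has $\int u\,d\nu>0\ge\int w\,d\nu$ for all $w\in K$. Constants can be added to mechanisms, so $\nu(X)=0$. The zero matching is feasible for $\nu$, which gives $\int u\,d\nu\le D(\nu)\le0$, a contradiction. ∎

The third lemma removes the closure.

**Lemma 4.** *If $0\in\operatorname{aff}S$, every $u\in\operatorname{cl}(K)\cap\mathcal L$ is a uniform limit of packings.*

*Proof.* The set $V=\operatorname{aff}S$ is a linear subspace. Take $s_0$ in the relative interior of $\operatorname{conv}S$. There is $\kappa>0$ with $s_0\cdot\theta\le h_S(\theta)-\kappa$ for all unit $\theta\in V$.

Let $o$ be the center of $X$, fix $\rho\in(0,1)$, and put $z(x)=o+\rho(x-o)$ and $\eta=(1-\rho)M/2$. Given $w\in K$ with $\|w-u\|_\infty\le\varepsilon$, define

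$$\tilde w(x)=w(z(x))+(1-\rho)\,s_0\cdot x .$$

If $u_i$ is a mechanism then so is $u_i(z(\cdot))/\rho$. Hence $\tilde w\in K$.

At $z=z(x)$ the function $w$ has a subgradient $g\in V$. For unit $\theta\in V$ the point $z+\eta\theta$ lies in $X$, so

$$\eta\,g\cdot\theta\le w(z+\eta\theta)-w(z)\le\eta\,h_S(\theta)+2\varepsilon .$$

If $2\varepsilon/\eta\le(1-\rho)\kappa$, it follows that $(\rho g+(1-\rho)s_0)\cdot\theta\le h_S(\theta)$ for all such $\theta$. This subgradient of $\tilde w$ therefore lies in $\operatorname{conv}S$, and $\tilde w$ is a packing. Let $\varepsilon\to0$ and then $\rho\to1$. ∎

*Proof of Theorem 1.* If $0\in\operatorname{aff}S$, the three lemmas give the identity.

If $0\notin\operatorname{aff}S$, choose $a$ with $a\cdot s=1$ on $S$. Choose $x,y\in X$ with $x-y=\tau a$, where $\tau\ne0$ and $\tau P_S\ge0$. Every mechanism has $u(x)-u(y)=\tau=\ell_S(x,y)$. So $(P_S/\tau)\delta_{(x,y)}$ is feasible and costs $P_S$. Since mechanisms are packings, Lemma 2 gives both claims.

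It remains to prove strong duality and attainment for convex $S$. We follow the two-function argument of Daskalakis et al. and of Kash and Frongillo. The faulty step is replaced by an infimal convolution, as used in weak transport [Gozlan et al. 2017]. For $g\in C(X\times X)$ let

$$p(g)=\sup\Big\{\int\phi\,d\mu_+-\int\psi\,d\mu_- :\ \phi,\psi\text{ continuous and convex},\ \phi(x)-\psi(y)\le g(x,y)\Big\}.$$

This functional is finite and superlinear, and it is nonnegative when $g\ge0$. By Hahn–Banach and the Riesz theorem, some matching $\gamma$ satisfies $\int g\,d\gamma\ge p(g)$ for all $g$, with equality at $g=\ell_S$. Taking $g=u(x)-u(y)$ for mechanisms $u$ shows that $\gamma$ is feasible.

Given $\phi,\psi$ admissible for $\ell_S$, put $u(x)=\min_{y\in X}\{\psi(y)+\ell_S(x,y)\}$. This function is convex, lies in $\mathcal L$, and satisfies $\phi\le u\le\psi$. Its subgradients at interior points lie in $\operatorname{conv}S=S$, and their limits are subgradients at boundary points. So $u$ is a mechanism, and $\int\ell_S\,d\gamma=p(\ell_S)\le P_S$. ∎

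## 4 Duality for Deterministic Mechanisms

Let $S$ be a set system. Its convex hull is a full-dimensional downward-closed polytope, so we can write

$$\operatorname{conv}S=\{s\ge0:\ \theta_j\cdot s\le1,\ j=1,\dots,r\}\qquad\text{with all }\theta_j\ge0 .$$

Redundant inequalities are permitted. For a category system we take the $\theta_j$ to be the indicators of the categories.

Let $\mu$ be supported in $[0,R]^n$. A statement holds *in large boxes* if it holds for all $M$ above a threshold depending only on $S$ and $R$. For category systems, $M\ge nR+2$ suffices.

**Theorem 5.** *For a set system $S$, in large boxes,*

$$
D_S=\max_{\lambda\ge0}\Big\{\sum_T\lambda_TP_T:\ \sum_T\lambda_Th_T(\theta_j)\le1\ \ \forall j\Big\}
=\min_{\pi\ge0}\Big\{\sum_j\pi_j:\ \sum_j\pi_jh_T(\theta_j)\ge P_T\ \ \forall T\Big\},
$$

*where $T$ ranges over the subsets of $S$ containing $0$. Some optimal matching has at most $r$ atoms.*

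*Proof.* A feasible $\lambda$ has $\sum_T\lambda_TT\subseteq\operatorname{conv}S$, so the first program has value at most $D_S$ by (1). The two programs are dual linear programs, so their optima are attained and equal. Let $\pi$ be optimal, and put

$$\gamma=\sum_j\pi_j\,\delta_{((t+1)\theta_j,\ t\theta_j)} .$$

Here $t$ is chosen so that $nR/t$ is smaller than every nonzero number $|(s-s')\cdot\theta_j|$ with $s,s'\in S$, and $M$ is large enough to contain the atoms. The cost of $\gamma$ is at most $\sum_j\pi_j$, so it suffices to show that $\gamma$ is feasible.

Given a mechanism $u$, let $T$ consist of $0$ and all $s\in S$ that are subgradients of $u$ somewhere in $[0,R]^n$. Then $\int u\,d\mu\le P_T$. Let $s\in S$ be a subgradient at $x\in[0,R]^n$, and let $s'\in S$ be one at $t\theta_j$. Monotonicity of subgradients gives $(s'-s)\cdot(t\theta_j-x)\ge0$. Thus $(s'-s)\cdot\theta_j\ge-nR/t$, and the choice of $t$ forces $(s'-s)\cdot\theta_j\ge0$. Hence

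$$u((t+1)\theta_j)-u(t\theta_j)\ge s'\cdot\theta_j\ge h_T(\theta_j).$$

Summing with weights $\pi_j$ gives $\int u\,d(\gamma_1-\gamma_2)\ge P_T\ge\int u\,d\mu$. ∎

For a category system and $J\subseteq[r]$, let $P_J$ be the optimal value when only categories in $J$ are sold. Theorem 5 becomes

$$D_S=\max_{\lambda\ge0}\Big\{\sum_J\lambda_JP_J:\ \sum_{J\ni j}\lambda_J\le1\ \ \forall j\Big\}.\tag{2}$$

This is the linear relaxation of set packing. Let $\Gamma(r)$ be its integrality gap: the supremum, over nonnegative weights on the nonempty subsets of $[r]$, of the fractional optimum divided by the largest weight of a disjoint family.

The next two theorems say when there is a duality gap and how large it can be. In them $\varepsilon>0$ is arbitrary. Every lower bound has $P_S>0$ and holds in every box containing the support of $\mu$.

**Theorem 6.** *Let $S$ be a set system, and let $G$ be the graph of its feasible pairs of items. If $G$ is edgeless, or is a complete bipartite graph together with isolated vertices, then $D_S=P_S$ for every $\mu$ in large boxes. Otherwise some finitely supported $\mu$ has $D_S/P_S\ge3/2-\varepsilon$.*

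**Theorem 7.**

*(a) Every set system has $D_S\le nP_S$ in large boxes. For even $n$, some set system and finitely supported $\mu$ have $D_S/P_S\ge n/4-\varepsilon$.*

*(b) Every system with $r$ categories has $D_S\le\Gamma(r)P_S\le\sqrt r\,P_S$ in large boxes. For $S=\{0,1\}^r$, some finitely supported $\mu$ has $D_S/P_S\ge\Gamma(r)-\varepsilon$.*

*(c) If $q$ is a prime power and $r\ge q^2+q+1$, some system with $r$ categories and some smooth prior have $D_S/P_S\ge q+\frac1{q+1}-\varepsilon$.*

*(d) For $S=\{0,1\}^n$, there are smooth priors with $D_S/P_S\ge17/16-\varepsilon$ when $n=3$, and with $D_S/P_S=\Omega(n^{1/38})$ as $n\to\infty$.*

By the prime number theorem we can take $q=(1-o(1))\sqrt r$ in (c). So $\Gamma(r)$, and the worst ratio in large boxes over smooth priors with $r$ categories, are both $(1-o(1))\sqrt r$.

We prove the upper bounds here and the lower bounds in Section 5.

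*Proof of the upper bounds.* For Theorem 6, let $A_1,A_2$ be the two sides of $G$, both empty if $G$ is edgeless, and let $A_0$ be the isolated items. There is no triangle, so feasible bundles have at most two items. The vectors $\theta_i=\mathbf 1_{A_i\cup A_0}$, $i=1,2$, thus give valid inequalities, which we include in the description of $\operatorname{conv}S$.

Let $T_i=\{0\}\cup\{e_a:a\in A_i\}$. Since $T_1+T_2\subseteq S$, we have $P_{T_1}+P_{T_2}\le P_S$. Put $\pi_1=P_{T_1}$ and $\pi_2=P_S-P_{T_1}$, and set the other multipliers to zero. Consider $T\ne\{0\}$. Either $h_T(\theta_1)=h_T(\theta_2)=1$, or $T\subseteq T_i$ and $h_T(\theta_i)=1$ for some $i$. In both cases the constraint for $T$ holds, so $D_S\le P_S$.

For Theorem 7(a), choose a nonempty bundle from each $T\neq\{0\}$. The inclusion $\sum_T\lambda_TT\subseteq[0,1]^n$ then gives $\sum_{T\ne\{0\}}\lambda_T\le n$. Also $P_{\{0\}}=0$ and $P_T\le P_S$, so $D_S\le nP_S$.

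For Theorem 7(b), mechanisms on disjoint sets of categories can be added, so (2) gives $D_S\le\Gamma(r)P_S$. The bound $\Gamma(r)\le\sqrt r$ follows from the greedy rule of Lehmann et al. [2002]. Given weights $c_J$, scan the sets in decreasing order of $c_J/\sqrt{|J|}$, keeping each one that is disjoint from those already kept. Charge every set $I$ to the first kept set $J$ that meets it. By Cauchy–Schwarz, the sets charged to $J$ contribute

$$\sum_I\lambda_Ic_I\le\frac{c_J}{\sqrt{|J|}}\Big(\sum_I\lambda_I\Big)^{1/2}\Big(\sum_I\lambda_I|I|\Big)^{1/2}\le\frac{c_J}{\sqrt{|J|}}\sqrt{|J|}\sqrt r=\sqrt r\,c_J .$$

Summing over the kept sets proves the bound. ∎

## 5 Concrete Examples

### 5.1 Two Recipes for the Examples

Each example bounds $D_S$ from below by a packing and bounds $P_S$ from above directly. The first recipe produces signed objectives.

**Lemma 8.** *Let $S\subseteq\{0,1\}^n$. For $i=1,\dots,k$, let $c_i\ge0$ and $s_i,s_i'\in S$, where the differences $d_i=s_i'-s_i$ are linearly independent. Call $I\subseteq[k]$ compatible if some $g$ satisfies $g+\sum_{i\in I'}d_i\in S$ for all $I'\subseteq I$. For every $\varepsilon>0$ there is a finitely supported objective with*

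$$P_{\{s_i,s_i'\}}\ge c_i\ \text{ for all } i,\qquad P_S\le\max_{I\text{ compatible}}\sum_{i\in I}c_i+\varepsilon .$$

*Proof.* Extend the $d_i$ by unit vectors to a basis $d_1,\dots,d_n$, and let $b_1,\dots,b_n$ be the dual basis. Choose $o$ with all $o\pm b_i\ge0$. For each sign vector $\eta$, let $Z_\eta$ be the simplex with vertices $o$ and $o+\eta_ib_i$, $i\le n$.

Let $\Phi(u)$ be the sum over $\eta$ of the mean of $u$ on the vertices of $Z_\eta$ minus its value at the barycenter. For convex $u$ we have $\Phi(u)\ge0$, with equality exactly when $u$ is affine on every $Z_\eta$. Put $A_i(u)=u(o+b_i)+u(o-b_i)-2u(o)$, and define $\mu_N$ by

$$\int u\,d\mu_N=\sum_{i\le k}c_iA_i(u)-N\Phi(u).$$

The mechanism $\max\{s_i\cdot(x-o),\,s_i'\cdot(x-o)\}$ has $\Phi=0$, $A_i=1$, and $A_j=0$ for $j\ne i$. This gives the first claim for every $N$.

By compactness, as $N\to\infty$ the value $P_S$ decreases to the maximum of $\sum_{i\le k}c_iA_i(u)$ over mechanisms with $\Phi(u)=0$. Such a mechanism has a constant gradient $g_\eta\in S$ in the interior of $Z_\eta$. Taking inner products with the $b_i$ shows that

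$$g_\eta=g_{(-,\dots,-)}+\sum_{i:\ \eta_i=+}A_i(u)\,d_i .$$

The gradients are 0/1 vectors, each $d_i$ has an entry $\pm1$, and $A_i(u)\ge0$. Hence $A_i(u)\in\{0,1\}$, and $\{i\le k:A_i(u)=1\}$ is compatible. A large $N$ therefore gives the second claim. ∎

Two differences $d,d'$ whose supports meet are never compatible, since $g,\ g+d,\ g+d',\ g+d+d'$ take three values in a common coordinate.

The second recipe turns finitely supported priors into smooth ones. It uses the standard price-discounting argument, attributed to Nisan (see Balcan et al. [2008]).

**Lemma 9.** *For every finitely supported prior $\rho$ on $\mathbb R^n_{\ge0}$ there are smooth priors $f_\delta$ such that $\mathrm{Rev}_T(f_\delta)\to\mathrm{Rev}_T(\rho)$ as $\delta\to0$, for all $T$ with $0\in T\subseteq\{0,1\}^n$.*

*Proof.* Add independent noise drawn from a smooth prior supported in $\{\|x\|_1\le\delta\}$. Suppose $x$ buys $s$ at price $p$ from some menu. Multiply all prices by $1-\sqrt\delta$, and suppose that $x'$, with $\|x-x'\|_1\le\delta$, now buys $s'$, whose original price was $p'$. Adding the two incentive constraints gives

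$$\sqrt\delta\,(p-p')\le(s-s')\cdot(x-x')\le\delta .$$

So $x'$ pays at least $(1-\sqrt\delta)(p-\sqrt\delta)$. Applying this in both directions proves the claim. ∎

### 5.2 Set systems without strong duality

We now finish Theorem 6. In each of the following two configurations we apply Lemma 8 to three pairs $(s_i,s_i')$ with $c_i=1$, and apply (1) with weights $1/2$. This gives $P_S\le1+\varepsilon$ and $D_S\ge3/2$.

1. *The pairs $12,13,23$ are feasible.* Use $(e_1,e_2)$, $(e_2,e_3)$ and $(0,e_1+e_3)$. The supports of any two differences meet, so no two are compatible. Every half-sum has coordinates at most $1$ and total at most $2$, so it lies in $\operatorname{conv}S$.
2. *The pairs $12,34$ are feasible and $13,14,24$ are not.* Use $(0,e_1)$, $(0,e_4)$ and $(e_2,e_3)$. Compatibility of any two would require a bundle containing $14$, $13$ or $24$. Every half-sum is dominated by $\frac12(e_1+e_2)+\frac12(e_3+e_4)$, so it lies in $\operatorname{conv}S$.

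Suppose $G$ contains neither configuration. We claim that each non-isolated vertex $c$ is adjacent to exactly one end of each edge $ab$. It is not adjacent to both, as there is no triangle. If it were adjacent to neither, take a neighbor $d$ of $c$. One end of $ab$, say $a$, is not adjacent to $d$, and then $(a,b,d,c)$ is the second configuration.

If $G$ has an edge $ab$, the neighborhoods $N(a)$ and $N(b)$ are therefore independent sets that partition the non-isolated vertices. For $c\in N(b)$ and $d\in N(a)$, the claim applied to $d$ and the edge $cb$ shows that $cd$ is an edge. So the non-isolated vertices form a complete bipartite graph, and Theorem 6 is proved.

For Theorem 7(a), let $n=2k$, and let $S$ consist of the subsets of $\{1,\dots,k\}$ and the subsets of $\{k+1,\dots,2k\}$. Use the pairs $(e_i,e_{k+i})$ with $c_i=1$. Compatibility of two of them would require a bundle meeting both halves. Every half-sum is the average of two feasible bundles. Hence $P_S\le1+\varepsilon$ and $D_S\ge k/2$.

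For Theorem 7(b), take weights $c_J$ whose integrality gap is close to $\Gamma(r)$, and an optimal vertex $\lambda$ of the fractional packing polytope. The indicators of the sets in its support are linearly independent, since a dependence would let us perturb $\lambda$ in both directions. Apply Lemma 8 to the pairs $(0,\mathbf 1_J)$ for these sets. Compatible families are disjoint, so $P_S$ is at most the integral optimum plus $\varepsilon$. By (1), $D_S$ is at least the fractional optimum.

### 5.3 Three additive items

Let $S=\{0,1\}^3$ and take the following prior. The last row names the payments under an arbitrary deterministic menu.

| type | $(1,1,0)$ | $(2,2,0)$ | $(1,1,1)$ | $(2,0,0)$ | $(0,2,0)$ |
|---|---|---|---|---|---|
| probability | $1/7$ | $2/7$ | $2/7$ | $1/7$ | $1/7$ |
| payment | $a$ | $b$ | $c$ | $d_1$ | $d_2$ |

Selling only the bundle $12$, $13$ or $23$ at price $2$ earns $14/7$, $10/7$ or $10/7$ respectively. With weights $1/2$ these three mechanisms form a packing of value $17/7$.

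The revenue of a deterministic menu is $(a+2(b+c)+d_1+d_2)/7$. No type pays more than its total value, or more than the price of a bundle containing every item it values. If $(1,1,1)$ receives items 1 and 2, then $b\le c\le3$. Otherwise $c\le2$ and $b\le4$. In both cases $b+c\le6$. Now consider which of items 1 and 2 the type $(1,1,0)$ receives.

- If neither, then $a=0$, and the numerator is at most $12+4$.
- If only item $i$, then $d_i\le a\le1$, and it is at most $1+12+3$.
- If both, then $b\le a\le2$, and it is at most $2+10+4$.

So revenue is at most $16/7$. Lemma 9 and (1) give the first part of Theorem 7(d).

### 5.4 Many categories with a smooth prior

We next construct priors under which many intersecting sets of categories each earn revenue $1$, while all the categories together earn barely more. Types are placed at geometrically separated scales, as in Briest et al. [2015] and Hart and Nisan [2019]. The scales are encoded by additive secret sharing, with one sharing per set as in Benaloh and Leichter [1988].

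**Lemma 10.** *Let $L_1,\dots,L_m\subseteq[r]$ be pairwise intersecting, where $m\ge2$ and each element lies in at most $d$ of the sets. Put $C=r(r+1)$, and let $Q\ge1$ and $H\ge m$ be integers. There are a system with $r$ categories and $n\le rQ^{d+1}$ items, and a finitely supported prior, such that:*

1. *for each $v$, some feasible menu using only the categories in $L_v$ earns at least $1$;*
2. *every menu of bundles in $\{0,1\}^n$ earns at most $1+m^2rC(C+1)/Q+mC/H$.*

*Proof.* **The prior.** Identify $\mathbb Z_Q$ with $\{0,\dots,Q-1\}$, and draw $t\in\mathbb Z_Q$ uniformly. Given $t$, independently for each $v$, draw $(\alpha_{v,j})_{j\in L_v}$ uniformly subject to $\sum_j\alpha_{v,j}=t$ in $\mathbb Z_Q$. Also draw independent uniform $\beta_1,\dots,\beta_r\in\mathbb Z_Q$.

The *label* of category $j$ is $\sigma_j=((\alpha_{v,j})_{v:\,j\in L_v},\beta_j)$. The category has one item for each possible label. Let $b_v=\sum_{j\in L_v}\beta_j$ in $\mathbb Z_Q$, and define the integer *level*

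$$k_v=(tm+v-1)Q+b_v+1 .$$

The levels $k_1,\dots,k_m$ are distinct and lie in $(k^-,k^+]$, where $k^-=tmQ$ and $k^+=(t+1)mQ$. We use three properties.

- (A) The labels in $L_v$ determine $k_v$.
- (B) The labels outside $L_v$ are jointly independent of $t$. Indeed, $L_v$ meets every one of the sets, so these labels omit a summand from each sharing of $t$.
- (C) For $j\in L_v$, given $t$ and all labels other than $\sigma_j$, the level $k_v$ is uniform on $Q$ values.

Let $z^v\in\mathbb R^r$ equal $1$ on $L_v$ and $r+1$ elsewhere, so that $\|z^v\|_1\le C$. For each $\sigma$ and $v$, create a type that values item $\sigma_j$ of category $j$ at $H^{k_v}z^v_j$ and all other items at zero. Give it probability $\Pr[\sigma]H^{-k_v}$. These probabilities sum to at most $m/H\le1$, and the remaining mass goes to the zero type.

**Proof of 1.** For each possible value of $(\sigma_j)_{j\in L_v}$, offer the corresponding bundle at price $H^{k_v}$. This is well defined by (A). Type $(\sigma,v)$ gets utility $H^{k_v}(|L_v|-1)$ from its own bundle, and its value for any other bundle on the menu is at most this. It therefore pays $H^{k_v}$, and these types together contribute $1$.

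**Proof of 2.** Fix a menu. Given $\sigma$, the *trace* of a bundle is the set of categories $j$ in which it contains item $\sigma_j$. Let $\mathcal F_k$ be the family of traces of bundles priced at most $CH^k$, and put

$$V_k(z)=\max_{B\in\mathcal F_k}\sum_{j\in B}z_j,\qquad \Delta_v=V_{k_v}(z^v)-V_{k_v-1}(z^v).$$

Type $(\sigma,v)$ pays at most $CH^{k_v}$, so the trace of its bundle is in $\mathcal F_{k_v}$. It could instead buy the bundle attaining $V_{k_v-1}(z^v)$. Its payment is thus at most $H^{k_v}\Delta_v+CH^{k_v-1}$, and revenue is at most

$$\mathbb E\sum_v\Delta_v+mC/H.\tag{3}$$

Call $\sigma$ *good* if, for every $v$ and every $j\in L_v$,

$$V_{k^-}(\mathbf 1_{[r]\setminus L_v})=V_{k^+}(\mathbf 1_{[r]\setminus L_v}),\tag{4}$$

$$V_{k_v-1}(z^v-e_j)=V_{k_v}(z^v-e_j).\tag{5}$$

The sequence $k\mapsto V_k(\mathbf 1_{[r]\setminus L_v})$ is nondecreasing, takes integer values in $[0,r]$, and depends only on the labels outside $L_v$. By (B), equation (4) fails with probability at most $r/Q$.

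Likewise, $k\mapsto V_k(z^v-e_j)$ is nondecreasing, takes integer values in $[0,C]$, and does not depend on $\sigma_j$. By (C), equation (5) fails with probability at most $C/Q$. So $\sigma$ is bad with probability at most $mr(C+1)/Q$. Since $\sum_v\Delta_v\le mC$ always, by (3) it suffices to show that $\sum_v\Delta_v\le1$ for good $\sigma$.

Let $\sigma$ be good, suppose $\Delta_v>0$, and let $B$ attain $V_{k_v}(z^v)$. For $j\in L_v$, equation (5) gives

$$V_{k_v}(z^v)-\mathbf 1[j\in B]\le V_{k_v}(z^v-e_j)=V_{k_v-1}(z^v-e_j)\le V_{k_v-1}(z^v).$$

Hence $\Delta_v\le1$ and $L_v\subseteq B$.

Let $a_v$ be the common value in (4). The weight $r+1$ exceeds $|L_v|$, so $B$ maximizes $|B\setminus L_v|$ over $\mathcal F_{k_v}$. Therefore $|B|=a_v+|L_v|$. By (4), no member of $\mathcal F_{k^+}$ is larger, and every member of this size has the same $z^v$-value as $B$. Since $\Delta_v>0$, none of them lies in $\mathcal F_{k_v-1}$.

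Thus $k_v$ is the least $k$ for which $\mathcal F_k$ contains a largest member of $\mathcal F_{k^+}$. This description does not involve $v$. The levels are distinct, so at most one $v$ has $\Delta_v>0$, as required. ∎

Giving each of the $m$ menus weight $1/d$ yields a packing, both for the category system and for $\{0,1\}^n$. By Lemma 9 and (1), smooth priors then have ratios $D_S/P_S$ at least $m/d$ divided by the bound in part 2, up to an arbitrarily small error.

For Theorem 7(c), take the lines of a projective plane of order $q$, the classical extremal example for fractional matchings [Füredi 1981]. Here $m=q^2+q+1$ and $d=q+1$. Letting $Q,H\to\infty$ gives the ratio $m/d=q+\frac1{q+1}$.

For the second part of Theorem 7(d), let the categories be the edges of the complete graph on $m$ vertices, and let $L_v$ be the edges at $v$. Then $d=2$. Take $Q=m^2rC(C+1)=O(m^{12})$ and $H=mC$. The bound in part 2 is $3$, so the ratio is at least $m/6-\varepsilon$ with $n=O(m^{38})$ items. Other values of $n$ are reached by adding items of value zero before smoothing. This completes the proof of Theorem 7.

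### 5.5 Two items in a small box

The large box in Theorems 5 and 6 is needed. Let $S=\{0,1\}^2$ and $X=[0,2]^2$. Put

$$m_{ij}=u(i+1,j+1)-u(i+1,j)-u(i,j+1)+u(i,j),\qquad \int u\,d\mu=m_{11}-m_{10}-m_{01}.$$

The mechanisms $\max(x_1,x_2+1)$, $\max(x_1+1,x_2)$ and $(x_1+x_2-3)_+$ each have value $1$. Half their sum is a packing, because $x_1+x_2>3$ implies $|x_1-x_2|<1$ on $X$. So $D_S\ge3/2$.

Every mechanism has the form $\phi(x_1)+(x_2-\tau(x_1))_+$, where $\tau(x_1)=\max(c_0,x_1+c_1)-\max(c_2,x_1+c_{12})$ is monotone. Also $|m_{ij}|\le1$. If $\tau$ is nonincreasing, all $m_{ij}$ are nonnegative. If $\tau$ is nondecreasing, then $m_{11}\le0$, while $m_{10}=0$ if $\tau(1)\ge1$ and $m_{01}=0$ if $\tau(1)\le1$. In every case $\int u\,d\mu\le1$, so $P_S=1$.

## 6 Discussion

### 6.1 The Economics of the Gap

For a category system in a large box, Theorem 5 says that a tight certificate exists exactly when revenue can be divided into shares $\pi_j\ge0$ with

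$$\sum_j\pi_j=P_{[r]}\qquad\text{and}\qquad\sum_{j\in J}\pi_j\ge P_J\ \text{ for all } J .$$

If the categories had separate owners, no coalition of them could then gain by selling alone. Strong duality is thus equivalent to this game having a nonempty core, and (2) is the balancedness test of Bondareva and Shapley (see Shapley [1967]).

### 6.2 Closing the Gap

Changing the cost or the order cannot help on the same type space. A cost $c$ with $u(x)-u(y)\le c(x,y)$ for all mechanisms satisfies $c\ge\ell_S$, as linear mechanisms show. An order induced by a larger class of functions admits fewer matchings. Any such dual therefore has value at least $D_S$.

Changing the representation does help. Replace $S$ by $S\times\{1\}$ and $\mu$ by $\mu\otimes\delta_0$. The primal value is unchanged, and the affine hull now misses the origin. Theorem 1 then gives strong duality with attainment for every compact $S$. This repair is only formal, since checking the certificate from that proof amounts to solving the primal problem.

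### 6.3 Limitations

For $S=\{0,1\}^n$ the worst ratio in large boxes is determined exactly for signed objectives. For smooth priors we only place it between $\Omega(n^{1/38})$ and $\sqrt n$, and we have not optimized the first exponent. The negative half of Theorem 6 also uses signed objectives, so further set systems might have no gap on objectives that come from priors. Finally, all the priors in our examples have correlated values.
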